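\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\newcommand{\N}{{\sf N}}
\newcommand{\B}{{\sf B}}
\newcommand{\E}{{\sf E}}

\title{Blameworthiness in Games of Perfect Information Is Finitely Axiomatizable for Two Players but Not for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player is blameworthy for a statement if it is true and, at some moment of the play, she had a strategy to prevent it. Naumov and Tao axiomatized this notion for two-move security games and asked for an axiomatization for all extensive form games. We answer their question for finite games of perfect information, in the language with a necessity modality and one blameworthiness modality per player. For two players, we give a finite, sound, and weakly complete system. For three or more players, we prove that no finite set of axiom schemes is sound and complete with the Modus Ponens and Necessitation rules. Nevertheless, for every fixed number of players greater than one, validity is decidable and PSPACE-complete.
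\end{abstract}

\section{Introduction}

This paper is about the laws of blame in games where the players take turns and may act many times. Consider a defender $d$ and an attacker $a$ at an airport. The defender either closes a terminal (outcome $w_1$) or keeps it open. If it stays open, the attacker either withdraws ($w_2$) or plants a device. In the latter case the terminal is damaged, and the defender either evacuates it in time ($w_3$) or ignores the alarm, which leads to casualties ($w_4$).

By the principle of alternative possibilities, discussed by Frankfurt~\cite{f69}, a player is to blame for a true statement if she could have prevented it. We write $\B_a\phi$ when $\phi$ is true and player $a$ had a strategy to prevent $\phi$ at some node of the actual play. For instance,
$$w_4\Vdash \B_a(\mbox{``There are casualties.''}),$$
because the attacker could have withdrawn. On the other hand,
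$$w_3\Vdash \neg\B_a(\mbox{``There are no casualties.''}),$$
because at no moment could she guarantee casualties. Blame can also be nested. Closing the terminal would have left the attacker with nothing to answer for, so
$$w_3\Vdash \B_d\B_a(\mbox{``The terminal is damaged.''}).$$
The language also has formulae $\N\phi$, which say that $\phi$ holds in all outcomes of the game.

Naumov and Tao axiomatized blameworthiness in strategic games~\cite{nt19} and in security games, where the defender and then the attacker move once each~\cite{nt20}. They showed that the two central axioms for security games fail when there is a third move, and they left the axiomatization for arbitrary extensive form games as an open problem. Blame along a play has also been studied by Yazdanpanah et al.~\cite{y19} and by Baier, Funke, and Majumdar~\cite{bfm21}. Our games and our semantics of $\B_a$ are those of Shi~\cite{s24}, who obtained results on definability, model checking, and responsibility gaps. Cui and Naumov~\cite{cn24} studied definability in infinite games, and Jiang and Naumov~\cite{jn25} determined the complexity of higher-order gaps in a given mechanism. We know of no published axiomatization or decision procedure for this logic.

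For finite games of perfect information, the answer to the problem depends on the number of players.
\begin{enumerate}
\item For two players, the joint logic of $\B_a$, $\B_b$, and $\N$ has an explicit finite axiomatization (Theorems~\ref{soundness} and~\ref{completeness}). The key fact is that nested blame can express which of two opponents got an opportunity first. This lets us recover a game tree from maximal consistent sets, which is the difficulty pointed out in~\cite{nt20}.
\item For three or more players, no finite axiomatization with the inference rules of~\cite{nt20} exists. Even infinitely many schemes do not suffice if each has a bounded number of blameworthiness modalities (Theorem~\ref{impossibility}).
\item For each fixed number of players greater than one, validity is PSPACE-complete (Theorem~\ref{complexity}). Thus, the logic always has a decidable set of axioms, although not always a finite one.
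\end{enumerate}

\section{Syntax and Semantics}

Fix a finite set of at least two players and a countably infinite set of propositional variables. Formulae are given by the grammar
$$\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\N\phi\;|\;\B_a\phi,$$
where $a$ is a player. The other Boolean connectives are abbreviations.

\begin{definition}
A game is a finite rooted tree in which each non-leaf node belongs to a player and each leaf is assigned a set of propositional variables. Leaves are called outcomes.
\end{definition}

The \emph{path} of a node consists of the node and its ancestors. Player $a$ \emph{forces} a set $Z$ of outcomes at node $v$ if she has a strategy from $v$ that guarantees an outcome in $Z$. Equivalently, she forces $Z$ at a leaf if the leaf is in $Z$, at her own node if she forces $Z$ at some child, and at any other node if she forces $Z$ at all children. To force a formula is to force the set of outcomes that satisfy it.

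\begin{definition}\label{sat}
For an outcome $w$ of a game, relation $w\Vdash\phi$ is defined by the usual Boolean clauses and the following ones:
\begin{enumerate}
\item $w\Vdash p$ if variable $p$ is assigned to $w$,
\item $w\Vdash\N\phi$ if $u\Vdash\phi$ for all outcomes $u$,
\item $w\Vdash\B_a\phi$ if $w\Vdash\phi$ and $a$ forces $\neg\phi$ at some node on the path of $w$.
\end{enumerate}
A formula is valid if it holds in all outcomes of all games.
\end{definition}

In finite security games, item 3 gives exactly the two blameworthiness modalities of~\cite{nt20}. It is convenient to use the abbreviation
$$\E_a\phi := \phi\vee\B_a\neg\phi.$$
A \emph{goal} of player $a$ is a pair $(a,\phi)$. It is \emph{available} at node $v$ if $a$ forces $\phi$ at $v$. It has \emph{arisen} at $v$ if it is available somewhere on the path of $v$. Thus, $w\Vdash\E_a\phi$ iff $(a,\phi)$ has arisen at $w$, and $\B_a\phi$ is equivalent to $\phi\wedge\E_a\neg\phi$.

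\begin{lemma}\label{arisen}
The following are equivalent: (i) $(a,\phi)$ has arisen at $v$; (ii) all outcomes below $v$ satisfy $\E_a\phi$; (iii) $a$ forces $\E_a\phi$ at $v$.
\end{lemma}
\begin{proof}
Clearly, (i) implies (ii), and (ii) implies (iii). Suppose that (i) fails. We show that (iii) fails by induction on the height of $v$. This is immediate for a leaf. If $v$ belongs to $a$, then (i) fails at all children. Otherwise, it fails at some child. In both cases the induction hypothesis applies.
\end{proof}

When $a$ and $b$ are the only players, we write
$$\phi\prec_a\psi := \E_a(\E_a\phi\wedge\neg\E_b\psi).$$

\begin{lemma}\label{order}
In a two-player game, $w\Vdash\phi\prec_a\psi$ iff there is a node on the path of $w$ at which $(a,\phi)$ has arisen and $(b,\psi)$ has not.
\end{lemma}
\begin{proof}
If $a$ forces $\E_a\phi\wedge\neg\E_b\psi$ at $v$, then $v$ is such a node by Lemma~\ref{arisen}. Conversely, let $v$ be such a node. Then, all outcomes below $v$ satisfy $\E_a\phi$, and $b$ does not force $\E_b\psi$ at $v$. Finite two-player games are determined, so $a$ forces $\E_a\phi\wedge\neg\E_b\psi$ at $v$.
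\end{proof}

\subsection{Labelled Trees}

All three of our results use the same method of assembling games. Suppose that we are given a set $\Omega$ of \emph{points} and a set $[\phi]\subseteq\Omega$ for each formula $\phi$. We call this an \emph{interpretation} if the Boolean connectives have their usual meaning, $[\B_a\phi]=[\phi]\cap[\E_a\neg\phi]$, and $[\N\phi]$ is $\Omega$ when $[\phi]=\Omega$ and is empty otherwise. For a finite set $I$ of goals, let
$$T(\omega)=\{(a,\phi)\in I\;|\;\omega\in[\E_a\phi]\}.$$

A \emph{labelled tree} is a game tree whose leaves are labelled with points, possibly with repetitions. In such a tree, to force $\phi$ means to force a label in $[\phi]$. Let $W(v)$ be the set of goals in $I$ available at node $v$. For a tree $G$, let $W(G)$ be this set at the root.

\begin{definition}
For $S\subseteq I$, a labelled tree $G$ is an $S$-tree if, for each leaf with a label $\omega$,
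$$T(\omega)=S\cup\bigcup\{W(v)\;|\;v\mbox{ is on the path of this leaf}\}.$$
The elements of $W(G)\setminus S$ are its new goals. An $S$-tree is quiet if it has no new goals.
\end{definition}

Informally, an $S$-tree gives the right blame to its labels once the goals in $S$ have arisen. The \emph{$a$-join} of a finite nonempty family of trees is obtained by attaching them to a new root that belongs to $a$. The $a$-join of two trees is denoted by $G\oplus_a G'$.

\begin{lemma}\label{join}
\begin{enumerate}
\item The $a$-join of $S$-trees that have no new goals of player $a$ is an $S$-tree. Its new goals are those new in all of the joined trees. In particular, any join of quiet $S$-trees is quiet.
\item If $S\subseteq S'$ and $G$ is a quiet $S'$-tree with $S'\setminus S\subseteq W(G)$, then $G$ is an $S$-tree whose set of new goals is $S'\setminus S$.
\end{enumerate}
\end{lemma}
\begin{proof}
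In item 1, a goal in $I\setminus S$ is available at the new root iff it is available at all children. Thus, the new root adds nothing to the union along any path. In item 2, the root contributes $S'\setminus S$ to each such union.
\end{proof}

\begin{lemma}[truth lemma]\label{truth}
Let $I$ contain $(a,\neg\psi)$ for each subformula $\B_a\psi$ of $\phi$. Consider a $\varnothing$-tree that has a label outside $[\psi]$ for each subformula $\N\psi$ of $\phi$ with $[\psi]\neq\Omega$. Assign variable $p$ to the leaves whose labels are in $[p]$. Then, a leaf satisfies a subformula $\psi$ of $\phi$ iff its label is in $[\psi]$.
\end{lemma}
\begin{proof}
Use induction on $\psi$. The case of $\N$ follows from the assumption about labels. For $\B_a\psi$, the induction hypothesis shows that forcing $\neg\psi$ means the same in the game and in the labelled tree. Hence, $(a,\neg\psi)$ has arisen at a leaf with label $\omega$ iff $\omega\in[\E_a\neg\psi]$. It remains to use $[\B_a\psi]=[\psi]\cap[\E_a\neg\psi]$. The other cases are immediate.
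\end{proof}

\section{Axioms}

In this section and the next two there are exactly two players. Letter $a$ stands for either of them and $b$ for the other. Let
$$\rho_a(\phi,\psi):=\E_a\psi\to\E_a(\psi\wedge\E_a(\phi\wedge\E_a\psi)).$$
Our system has the propositional tautologies and the following axioms.
\begin{enumerate}
\item Truth: $\N\phi\to\phi$ and $\B_a\phi\to\phi$,
\item Negative Introspection: $\neg\N\phi\to\N\neg\N\phi$,
\item Distributivity: $\N(\phi\to\psi)\to(\N\phi\to\N\psi)$,
\item Unavoidability: $\N\phi\to\neg\B_a\phi$,
\item Strict Conditional: $\N(\phi\to\psi)\to(\B_a\psi\to(\phi\to\B_a\phi))$,
\item Transitivity: $\E_a\E_a\phi\to\E_a\phi$,
\item Linearity: $\E_a\phi\wedge\E_a\psi\to\E_a(\phi\wedge\E_a\psi)\vee\E_a(\psi\wedge\E_a\phi)$,
\item Consistency: $\N\E_a\phi\to\neg\N\E_b\neg\phi$,
\item Asymmetry: $(\phi\prec_a\psi)\to\neg(\psi\prec_b\phi)$,
\item Turn Taking: $\E_a\phi\wedge\E_b\psi\to\N\E_a\phi\vee(\phi\prec_a\psi)\vee(\psi\prec_b\phi)$,
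\item Safety: $(\phi\prec_a\psi)\to\E_a(\phi\wedge\neg\E_b(\psi\wedge\neg\phi))$,
\item Fixed Past: $\Box\E_a\phi\wedge\theta\to\Box\theta$, where $\theta$ is $\phi\prec_a\psi$ or its negation,
\item Persistence: $\Box\E_a\phi\to\Box\E_a\psi\vee\Box\E_a(\phi\wedge\rho_a(\phi,\psi))$.
\end{enumerate}
Each of the last two axioms has two versions. In one, $\Box\alpha$ stands for $\N\alpha$ throughout. In the other, it stands for $\E_a(\chi\wedge\alpha)$ throughout, where $\chi$ is an arbitrary formula. Notation $\vdash\phi$ means that $\phi$ is derivable by Modus Ponens and Necessitation (from $\phi$ infer $\N\phi$).

Axioms 1--5 come from~\cite{nt20}. Axioms 6 and 7 are familiar from modal logic S4.3, although $\E_a$ does not distribute over disjunction. Turn Taking says that a single move cannot give new opportunities to both players. Fixed Past says that later play cannot change whether an opportunity came first. Safety and Persistence express that a player who follows a strategy for $\phi$ keeps the ability to force $\phi$. The opponent never becomes able to force $\neg\phi$ along the way, and the player can still force $\phi$ whenever another of her goals arises.

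\section{Soundness}

\begin{theorem}\label{soundness}
If $\vdash\phi$, then $\phi$ is valid in two-player games.
\end{theorem}
\begin{proof}
Axioms 1--5 and the two rules follow directly from Definition~\ref{sat}. Transitivity follows from Lemma~\ref{arisen}, and Asymmetry from Lemma~\ref{order}. We check the other axioms at an outcome $w$.

\emph{Linearity.} Take nodes on the path of $w$ where $a$ forces $\phi$ and $\psi$. At the later of them, she forces $\phi\wedge\E_a\psi$ or $\psi\wedge\E_a\phi$.

\emph{Consistency.} By Lemma~\ref{arisen}, formulae $\N\E_a\phi$ and $\N\E_b\neg\phi$ give strategies at the root for $\phi$ and for $\neg\phi$. Playing one against the other yields a contradiction.

\emph{Turn Taking.} If the two goals first arise at different nodes on the path of $w$, use Lemma~\ref{order}. If they first arise at the same node, then it is the root, because otherwise the goal of the player who owns the parent would be available at the parent. Hence, $\N\E_a\phi$ holds.

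\emph{Safety.} By Lemma~\ref{order}, player $a$ forces $\phi$ at a node $v$ on the path of $w$ where $(b,\psi)$ has not arisen. Let $u$ be any outcome of her strategy from $v$. Player $b$ does not force $\psi$ on the path of $v$, and does not force $\neg\phi$ at any node between $v$ and $u$. Thus, $u\Vdash\phi\wedge\neg\E_b(\psi\wedge\neg\phi)$.

For the last two axioms, suppose that $w\Vdash\Box\E_a\phi$. If $\Box$ is $\N$, let $v$ be the root. Otherwise, let $v$ be a node on the path of $w$ where $a$ forces $\chi\wedge\E_a\phi$. In both cases, $(a,\phi)$ has arisen at $v$, and $w\Vdash\Box\alpha$ for each formula $\alpha$ true in all outcomes below $v$.

\emph{Fixed Past.} By Lemma~\ref{order}, the truth of $\phi\prec_a\psi$ depends only on the path up to the first node where $(a,\phi)$ has arisen. Thus, all outcomes below $v$ agree with $w$ on $\theta$.

\emph{Persistence.} If $(a,\psi)$ has arisen at $v$, then $w\Vdash\Box\E_a\psi$. Suppose that it has not. Take a strategy of $a$ for $\phi$ from a node $v'$ on the path of $v$, and let $u$ be any of its outcomes. If $u\Vdash\E_a\psi$, then $a$ forces $\psi$ at a node $v''$ between $v'$ and $u$. She still forces $\phi$ at $v''$, so she forces $\phi\wedge\E_a\psi$ there. Hence, she also forces $\psi\wedge\E_a(\phi\wedge\E_a\psi)$ there. Thus, the strategy guarantees $\phi\wedge\rho_a(\phi,\psi)$, and all outcomes below $v$ satisfy $\E_a(\phi\wedge\rho_a(\phi,\psi))$.
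\end{proof}

\section{Completeness}

We first extend the operators $\E_a$ to closed sets of maximal consistent sets. Next, we single out the closed sets that behave like subgames. Finally, we assemble a finite game from them.

\subsection{Preliminaries}

Fix a maximal consistent set $\omega_0$. Let $\Omega$ consist of the maximal consistent sets that include $\{\phi\;|\;\N\phi\in\omega_0\}$, and let $[\phi]=\{\omega\in\Omega\;|\;\phi\in\omega\}$. The standard S5 argument shows that $\omega_0\in\Omega$ and that $[\N\phi]$ is $\Omega$ if $[\phi]=\Omega$ and is empty otherwise. By Truth and Strict Conditional, $[\B_a\neg\neg\phi]=[\B_a\phi]\subseteq[\phi]$. Thus, we have an interpretation. For the rest of this section, we write $\phi$ for $[\phi]$.

If $\phi\subseteq\psi$, then $\E_a\phi\subseteq\E_a\psi$, by Strict Conditional applied to $\neg\psi\to\neg\phi$. Also, $\E_a\bot=\varnothing$ by Unavoidability. A subset of $\Omega$ is \emph{closed} if it is an intersection of formulae. For a closed set $Z$, define
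$$\E_aZ=\bigcap\{\E_a\zeta\;|\;\zeta\mbox{ is a formula and }Z\subseteq\zeta\}.$$
This is the usual extension of a monotone operator to closed sets~\cite{gj04}. It is monotone, agrees with $\E_a$ on formulae, and satisfies $Z\subseteq\E_aZ$.

\begin{lemma}\label{limit}
Let $t(Z)$ be an expression built from a closed set $Z$ and fixed closed sets using $\cap$, $\cup$, $\E_a$, and $\E_b$. For any formula $\zeta_0\supseteq Z$,
$$t(Z)=\bigcap\{t(\zeta)\;|\;\zeta\mbox{ is a formula and }Z\subseteq\zeta\subseteq\zeta_0\}.$$
Moreover, $\E_a\E_aZ=\E_aZ$.
\end{lemma}
\begin{proof}
By compactness, a formula that includes the intersection of a downward directed family of closed sets includes one of its members. Thus, $\E_a$ and $\E_b$ commute with downward directed intersections. So do $\cap$ and $\cup$. This proves the first statement. The second follows from the first and Transitivity.
\end{proof}

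We refer to a use of Lemma~\ref{limit} as \emph{passing to the limit}. It applies to the expression $\rho_a(Z,\psi)$, which means $\neg\E_a\psi\cup\E_a(\psi\cap\E_a(Z\cap\E_a\psi))$.

An \emph{$a$-support} of a set $U\subseteq\Omega$ is a minimal closed set $Z$ such that $U\subseteq\E_aZ$. A support of a point is a support of its singleton. Since $\E_a$ commutes with intersections of chains, Zorn's lemma shows that each closed set $Z$ with $U\subseteq\E_aZ$ includes an $a$-support of $U$. Supports of nonempty sets are nonempty. We use \emph{minimality} of a support $Z$ in the following form: if $Z'$ is closed and $U\subseteq\E_a(Z\cap Z')$, then $Z\subseteq Z'$.

\subsection{Canonical Positions}

\begin{definition}
An $a$-position is a nonempty closed set $K=\E_aK$ such that, for each formula $\psi$ and each closed set $Z$,
\begin{enumerate}
\item[(P1)] if $K\nsubseteq\E_b\psi$, then $K\subseteq\E_a(K\setminus\E_b\psi)$,
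\item[(P2)] if $K\nsubseteq\E_a\psi$ and $K\subseteq\E_aZ$, then $K\subseteq\E_a(Z\cap\rho_a(Z,\psi))$.
\end{enumerate}
It secures goal $(a,\phi)$ if $K\subseteq\E_a(K\cap\phi)$. It secures goal $(b,\phi)$ if $K\nsubseteq\E_a(K\setminus\phi)$.
\end{definition}

We treat player $a$ as a part of the position. Informally, $K$ is the set of outcomes of a subgame at whose root $a$ gets a new opportunity, and the secured goals are those available at this root.

\begin{lemma}\label{positions}
Set $\Omega$ is an $a$-position. If $P$ is an $a$-support of a point $\omega$, then $\E_aP$ is an $a$-position.
\end{lemma}
\begin{proof}
For $\Omega$, use the axioms with $\Box=\N$. A point outside $\E_b\psi$ belongs to $\top\prec_a\psi$. Then, by Fixed Past, all points do, which is (P1). Persistence gives (P2) by passing to the limit.

Now let $K=\E_aP$. Then, $\omega\in K=\E_aK$. To prove (P1), let $u\in K\setminus\E_b\psi$. Take any formula $\phi\supseteq K$ and let $\theta$ be $\phi\prec_a\psi$. Note that $u\in\theta$. Since $P\subseteq\E_a\phi$, Fixed Past for formulae $\chi\supseteq P$ gives, in the limit,
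$$K\cap\theta\subseteq\E_a(P\cap\theta),\qquad K\setminus\theta\subseteq\E_a(P\setminus\theta).$$
The first inclusion, applied to $u$, shows that $P\cap\theta\neq\varnothing$. If $\omega\notin\theta$, then the second inclusion and minimality would give $P\cap\theta=\varnothing$. Hence, $\omega\in\theta$. The first inclusion and minimality now give $P\subseteq\theta$. Thus, $K\subseteq\E_a\theta=\E_a(\E_a\phi\setminus\E_b\psi)$. Passing to the limit over $\phi\supseteq K$ proves (P1).

To prove (P2), take any formula $\phi\supseteq Z$. Then, $P\subseteq K\subseteq\E_a\phi$. Persistence for formulae $\chi\supseteq P$ gives, in the limit,
$$\omega\in\E_a(P\cap\E_a\psi)\cup\E_a(P\cap\E_a(\phi\cap\rho_a(\phi,\psi))).$$
By minimality, $P$ is included in $\E_a\psi$ or in $\E_a(\phi\cap\rho_a(\phi,\psi))$. By Transitivity, so is $K$. The first alternative is excluded by assumption. It remains to pass to the limit over $\phi\supseteq Z$.
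\end{proof}

\begin{lemma}\label{nesting}
Let $K$ be an $a$-position, $r\in\{a,b\}$, and $L=\E_rZ$, where $Z$ is an $r$-support of a point $u\in K$. Then, $K\subseteq L$ or $L\subseteq K$.
\end{lemma}
\begin{proof}
Suppose that $K\nsubseteq L$.

\noindent{\bf Case I:} $r=a$. Choose a formula $\zeta_0\supseteq Z$ such that $K\nsubseteq\E_a\zeta_0$, and consider any formula $\zeta$ with $Z\subseteq\zeta\subseteq\zeta_0$. Let $Z'=K\cap\rho_a(K,\zeta)$. Then, $u\in\E_aZ'$ by (P2). Also, $u\in\E_a\zeta$. Linearity gives, in the limit,
$$u\in\E_a(Z'\cap\E_a\zeta)\cup\E_a(\zeta\cap\E_aZ').$$
Because $\E_aK=K$, we have $Z'\cap\E_a\zeta\subseteq\E_a(\zeta\cap K)$ and $\E_aZ'\subseteq K$. Thus, $u\in\E_a(\zeta\cap K)$. In the limit, $u\in\E_a(Z\cap K)$. Hence, $Z\subseteq K$ by minimality, and $L\subseteq K$.

\noindent{\bf Case II:} $r=b$. Suppose that also $L\nsubseteq K$. Since $K=\E_aK$ and $L=\E_bL$, there are formulae $\kappa\supseteq K$ and $\lambda\supseteq L$ such that $L\nsubseteq\E_a\kappa$ and $K\nsubseteq\E_b\lambda$. By Lemma~\ref{positions}, set $L$ is a $b$-position. Property (P1) of $K$ and of $L$ puts $u$ into both $\kappa\prec_a\lambda$ and $\lambda\prec_b\kappa$. This contradicts Asymmetry.
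\end{proof}

From now on, fix a finite set $I$ of goals. For a position $K$, let
$$S(K)=\{(r,\psi)\in I\;|\;K\subseteq\E_r\psi\}.$$
The next lemma finds the goals that arise first on the way from a position to one of its points.

\begin{lemma}\label{next}
Let $K$ be an $a$-position and $S=S(K)$. Let $X\subseteq K$ be either $K$ itself or an $a$-support of $K$. Suppose that $x\in X$ and $T(x)\neq S$. Then, there are a player $r$ and a set $S'\supsetneq S$ with the following properties. All goals in $S'\setminus S$ belong to $r$. For each of them, there is an $r$-position $L$ such that $x\in L\subseteq K$, $S(L)=S'$, and $L$ secures this goal as well as $(a,\xi)$ for every formula $\xi\supseteq X$.
\end{lemma}
\begin{proof}
For either player $r$, call an $r$-position $L$ a \emph{candidate} if $x\in L\subseteq K$, set $S(L)\setminus S$ contains a goal of $r$, and, in the case $r=a$, we have $L\subseteq\E_a(L\cap X)$.

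\begin{claim}\label{candidate}
Let $(r,\psi)\in I\setminus S$, let $Z\subseteq\E_r\psi$ be an $r$-support of a point $u\in K$, and let $L=\E_rZ$. Suppose that $x\in L$ and, in the case $r=a$, that $u\in\E_a(L\cap X)$. Then, $L$ is a candidate.
\end{claim}
\begin{proof}[Proof of Claim]
Set $L$ is an $r$-position by Lemma~\ref{positions}. Since $L\subseteq\E_r\psi$, we have $(r,\psi)\in S(L)\setminus S$ and $K\nsubseteq L$. Thus, $L\subseteq K$ by Lemma~\ref{nesting}. This suffices unless $r=a$ and $X$ is an $a$-support of $K$.

In that case, take any formula $\zeta$ with $Z\subseteq\zeta\subseteq\E_a\psi$. Then, $K\nsubseteq\E_a\zeta$. By (P2) and minimality of $X$, we have $X\subseteq\rho_a(X,\zeta)$. Since $L\subseteq\E_a\zeta$, it follows that $L\cap X\subseteq\E_a(\zeta\cap\E_a(X\cap\E_a\zeta))$. In the limit,
$$L\cap X\subseteq\E_a(Z\cap\E_a(X\cap L)).$$
Because $u\in\E_a(L\cap X)$, point $u$ belongs to the right-hand side too. By minimality, $Z\subseteq\E_a(X\cap L)$. Therefore, $L\subseteq\E_a(X\cap L)$.
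\end{proof}

Both additional assumptions of the claim hold when $u=x$. Since $S\subsetneq T(x)$, we can choose $(r,\psi)\in T(x)\setminus S$ and an $r$-support of $x$ inside $\psi$. Hence, a candidate exists. Choose a candidate $L_0$ for which $S'=S(L_0)$ has the least size, and let it be an $r$-position. Set $S'\setminus S$ contains some goal $(r,\phi)$.

Suppose that $S'\setminus S$ also contains a goal $(\bar r,\psi)$ of the other player. We have $\E_r\phi\neq\Omega$ because $(r,\phi)\notin S$. By Turn Taking, $x$ belongs to $\E_r(\E_r\phi\setminus\E_{\bar r}\psi)$ or to $\E_{\bar r}(\E_{\bar r}\psi\setminus\E_r\phi)$. Consider the first case; the second is similar. Take an $r$-support $Z\subseteq\E_r\phi\setminus\E_{\bar r}\psi$ of $x$. By Claim~\ref{candidate}, set $L=\E_rZ$ is a candidate. Since $\varnothing\neq Z\subseteq L$, we have $(\bar r,\psi)\notin S(L)$ and $L\nsubseteq L_0$. Thus, $L_0\subseteq L$ by Lemma~\ref{nesting}. Then, $S(L)\subsetneq S'$, which contradicts the choice of $L_0$. Hence, all goals in $S'\setminus S$ belong to $r$.

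Next, consider any $(r,\psi)\in S'\setminus S$. If $L_0$ secures it, let $L=L_0$. Otherwise, take $u\in L_0\setminus\E_r(L_0\cap\psi)$ and an $r$-support $Z\subseteq\psi$ of $u$, and let $L=\E_rZ$. Then, $Z\nsubseteq L_0$, so $L_0\subseteq L$ by Lemma~\ref{nesting}. If $r=a$, then $u\in L_0\subseteq\E_a(L_0\cap X)\subseteq\E_a(L\cap X)$. Thus, $L$ is a candidate by Claim~\ref{candidate}. Since $S(L)\subseteq S'$, the choice of $L_0$ gives $S(L)=S'$. Position $L$ secures $(r,\psi)$ because $Z\subseteq L\cap\psi$.

It remains to show that $L$ secures $(a,\xi)$ for each formula $\xi\supseteq X$. If $r=a$, this holds because $L$ is a candidate. If $r=b$ and $X=K$, it holds because $L\setminus\xi=\varnothing$. Finally, let $r=b$ and let $X$ be an $a$-support of $K$. For each formula $\phi$ with $X\subseteq\phi\subseteq\xi$, we have $K\subseteq\E_a\phi$, so (P1) gives $K\subseteq(\phi\prec_a\E_b\psi)$. By Safety,
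$$K\subseteq\E_a(\phi\setminus\E_b(\E_b\psi\setminus\phi))\subseteq\E_a(\phi\setminus\E_b(\E_b\psi\setminus\xi)).$$
Passing to the limit and using minimality, we see that $X$ is disjoint from $\E_b(\E_b\psi\setminus\xi)$. Since $L\subseteq\E_b\psi$, it follows that $x\in L\setminus\E_b(L\setminus\xi)$. Therefore, $L$ secures $(a,\xi)$.
\end{proof}

\subsection{Canonical Game}

The next lemma lets us treat one goal of each player at a time. Its last step is the familiar two-move representation of the powers of two players~\cite{vb14}. The earlier steps ensure that the added moves create no unwanted blame.

\begin{lemma}\label{glue}
Let $S\subseteq I$. Let $\mathcal X$ and $\mathcal Y$ be finite nonempty sets of formulae such that $\neg\psi\in\mathcal X$ for all $(b,\psi)\in I\setminus S$ and $\neg\psi\in\mathcal Y$ for all $(a,\psi)\in I\setminus S$. Suppose that, for all $\xi\in\mathcal X$ and $\eta\in\mathcal Y$, there is an $S$-tree $G_{\xi\eta}$ whose new goals all belong to one player and at whose root $a$ forces $\xi$ and $b$ forces $\eta$. Then, there is a quiet $S$-tree at whose root $a$ forces each $\xi\in\mathcal X$ and $b$ forces each $\eta\in\mathcal Y$.
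\end{lemma}
\begin{proof}
Arrange the trees in a table with rows $\xi$ and columns $\eta$. Give an entry colour $a$ if it has no new goals of $a$, and colour $b$ otherwise. An entry of colour $b$ has no new goals of $b$.

By Lemma~\ref{join}, the $a$-join of an entry of colour $a$ with a quiet tree is quiet. So is the $a$-join of entries of colour $a$, one from each row. Indeed, at its root $a$ forces each $\xi\in\mathcal X$, so no goal of $b$ in $I\setminus S$ is available there. The same two facts hold for $b$ and the columns. We apply them in four steps.

First, either each row has an entry of colour $a$, or each column has an entry of colour $b$. Hence, some quiet $S$-tree $G_0$ exists.

Second, for each $\eta$ there is a quiet tree $G^\eta$ at whose root $b$ forces $\eta$. If all entries of column $\eta$ have colour $a$, take their $a$-join. Otherwise, take the $b$-join of $G_0$ and an entry of colour $b$ from this column. Similarly, there is a quiet tree $G_\xi$ at whose root $a$ forces $\xi$.

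Third, let $Q_{\xi\eta}$ be $G_{\xi\eta}\oplus_a G^\eta$ if $G_{\xi\eta}$ has colour $a$, and $G_{\xi\eta}\oplus_b G_\xi$ otherwise. This tree is quiet, and at its root $a$ forces $\xi$ and $b$ forces $\eta$.

Finally, take the $a$-join over $\xi$ of the $b$-joins over $\eta$ of the trees $Q_{\xi\eta}$.
\end{proof}

\begin{lemma}\label{build}
Let $K$ be a position of either player and let $S=S(K)$.
\begin{enumerate}
\item For each finite set of goals secured by $K$, not necessarily from $I$, there is a quiet $S$-tree at whose root all of them are available.
\item Each point $x\in K$ is a label in some quiet $S$-tree.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|I\setminus S|$. Let $K$ be an $a$-position.

For item 1, let $\mathcal X$ and $\mathcal Y$ be the sets of formulae in the given goals of $a$ and of $b$. Position $K$ secures $(a,\top)$ and $(b,\top)$. If $(b,\psi)\in I\setminus S$, then it secures $(a,\neg\psi)$ by (P1). If $(a,\psi)\in I\setminus S$, then it secures $(b,\neg\psi)$ by definition. Thus, we may enlarge $\mathcal X$ and $\mathcal Y$ as Lemma~\ref{glue} requires. It suffices to construct the trees $G_{\xi\eta}$.

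Take an $a$-support $X\subseteq K\cap\xi$ of $K$. Since $K\subseteq\E_aX$ and $K\nsubseteq\E_a(K\setminus\eta)$, there is a point $x\in X\setminus\E_a(K\setminus\eta)$. In particular, $x\in\xi\cap\eta$. If $T(x)=S$, let $G_{\xi\eta}$ be a single leaf labelled with $x$.

Otherwise, apply Lemma~\ref{next} to obtain $r$, $S'$, and a position $L$ for each goal in $S'\setminus S$. Each of these positions also secures $(b,\eta)$. If $r=a$, this is because $x\in L\setminus\E_a(L\setminus\eta)$. If $r=b$, choose a formula $\kappa\supseteq K\setminus\eta$ with $x\notin\E_a\kappa$. Property (P1) of $L$ gives $L\subseteq\E_b(L\setminus\E_a\kappa)\subseteq\E_b(L\cap\eta)$.

By the induction hypothesis, for each goal in $S'\setminus S$ there is a quiet $S'$-tree at whose root this goal, $(a,\xi)$, and $(b,\eta)$ are available. Let $G_{\xi\eta}$ be the $r$-join of these trees. It is a quiet $S'$-tree. Goals $(a,\xi)$ and $(b,\eta)$ are available at its root, and so are all goals in $S'\setminus S$. By Lemma~\ref{join}, it is an $S$-tree whose new goals belong to $r$.

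For item 2, a single leaf suffices if $T(x)=S$. Otherwise, apply Lemma~\ref{next} with $X=K$. The induction hypothesis gives a quiet $S'$-tree with label $x$ and, for each goal in $S'\setminus S$, a quiet $S'$-tree at whose root this goal is available. Their $r$-join is an $S$-tree whose new goals belong to $r$. Join it, at a node of the other player, with a quiet $S$-tree from item 1. The result is quiet by Lemma~\ref{join}.
\end{proof}

\subsection{Completeness Theorem}

\begin{theorem}\label{completeness}
If $\phi$ is valid in two-player games, then $\vdash\phi$.
\end{theorem}
\begin{proof}
Suppose that $\nvdash\phi$, and choose $\omega_0$ to contain $\neg\phi$. Let $I$ consist of the goals $(r,\neg\psi)$ for the subformulae $\B_r\psi$ of $\phi$. By Lemma~\ref{positions}, set $\Omega$ is an $a$-position. It secures all goals in $S=S(\Omega)$: those of $a$ by definition and those of $b$ by Consistency. By Lemma~\ref{build}, there is a quiet $S$-tree $G_0$ with $W(G_0)=S$.

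By Lemmas~\ref{build} and~\ref{join}, there is also a quiet $S$-tree $G_1$ whose labels include $\omega_0$ and a point outside $\psi$ for each subformula $\N\psi$ of $\phi$ with $\psi\neq\Omega$. The tree $G_0\oplus_a(G_0\oplus_bG_1)$ is a quiet $S$-tree, and all goals in $S$ are available at its root. Hence, it is a $\varnothing$-tree by Lemma~\ref{join}. By Lemma~\ref{truth}, formula $\phi$ fails at a leaf labelled with $\omega_0$.
\end{proof}

Strong completeness is impossible for finite games, because a finitely satisfiable set of formulae can require infinitely many outcomes.

\section{Three or More Players}

In this section, $a$, $b$, and $c$ are three distinct players. There may be others.

\begin{theorem}\label{impossibility}
Suppose that there are at least three players. For each integer $\ell\ge0$, some valid formula is not derivable by Modus Ponens and Necessitation from the substitution instances of valid formulae that have at most $\ell$ occurrences of blameworthiness modalities. In particular, no finite set of axiom schemes is sound and complete with these rules.
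\end{theorem}

The plan follows the general pattern of Monk's theorem on relation algebras~\cite{m64}. We state a valid principle about long chains of opportunities. We then refute it in a structure that no short axiom can distinguish from a game.

\subsection{The Chain Principle}

Let $n=\ell+3$, and let $x$, $y$, $j_k$, $u_k$ be distinct variables. Put $p_0=c$ and $\alpha_0=x$. For $k\ge1$, let $p_k$ be $a$ if $k$ is odd and $b$ if $k$ is even, and let $\alpha_k=x\vee j_k\vee j_{k+1}$. Define
$$\varepsilon_k=\E_{p_k}(\alpha_k\vee u_k),\qquad \nu_k=\varepsilon_k\wedge\neg\E_{p_k}\alpha_k.$$
Formula $\nu_k$ says that player $p_k$ had an opportunity that depended on an outcome satisfying $u_k$. Let $\Theta_n$ be the formula
$$\nu_0\wedge\bigwedge_{k=1}^n\bigl(\neg\varepsilon_k\wedge\N(u_{k-1}\to\nu_k)\bigr)\;\to\;\neg\N(u_n\to\neg\varepsilon_0).$$

\begin{lemma}\label{chain}
Formula $\Theta_n$ is valid.
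\end{lemma}
\begin{proof}
Let $w$ satisfy the antecedent. At some node $v$ on its path, $c$ forces $\alpha_0\vee u_0$ but not $\alpha_0$. Thus, an outcome below $v$ satisfies $u_0$.

Suppose that an outcome below $v$ satisfies $u_{k-1}$, where $1\le k\le n$. At some node $v'$ on its path, $p_k$ forces $\alpha_k\vee u_k$ but not $\alpha_k$. Node $v'$ is not on the path of $v$, because $w\Vdash\neg\varepsilon_k$. Hence, it is below $v$, and an outcome below $v$ satisfies $u_k$. By induction, an outcome below $v$ satisfies $u_n$. Like all outcomes below $v$, it satisfies $\varepsilon_0$.
\end{proof}

\subsection{A Nonstandard Model}

The \emph{depth} of a formula is the nesting depth of its blameworthiness modalities. Fix any $d\ge0$ and let $m=d+3$.

For trees $D$, $U$ and distinct players $p$, $q$, we define a tree $V_{pq}(D,U)$ that has the shape of Rosenthal's \emph{centipede}~\cite{r81}. Its \emph{spine} consists of nodes $v_1,\dots,v_m$, which belong alternately to $p$ and $q$. Node $v_i$ has two children: the root of a copy of $D$, called the $i$th \emph{exit}, and node $v_{i+1}$. Here $v_{m+1}$ is the root of $U$, which is called the \emph{core}.

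We use a variable to denote a leaf at which only this variable is true. Define
\begin{align*}
D_k&=V_{ac}(x,j_k)\oplus_c V_{bc}(x,j_k), & F_k&=V_{ab}(D_k,y) &&(0\le k\le n),\\
C_0&=V_{ab}(D_0,u_0), & C_k&=V_{p_{k+1}c}(D_k,u_k) &&(0<k<n),\\
H_n&=V_{p_{n+1}c}(F_n,u_n), & H_k&=V_{p_{k+1}c}(F_k,\;C_k\oplus_{p_{k+1}}H_{k+1}) &&(0<k<n),\\
Y&=C_0\oplus_a H_1, & G&=Y\oplus_b F_0.
\end{align*}
Game $G$ has exactly one copy of $F_0$, of each $C_k$, of each $H_k$, and of each leaf $u_k$. Let $w$ be the core of $F_0$.

Define relation $\Vdash^*$ on the outcomes of $G$ by the recursion of Definition~\ref{sat}, with one change. \emph{In the clause for $\B_c$, the root of $C_0$ also counts as a node on the path of each outcome of $F_0$.} This relation gives an interpretation whose points are the outcomes of $G$. In the rest of the section, truth and forcing refer to this interpretation.

\begin{lemma}\label{refute}
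$w\nVdash^*\Theta_n$.
\end{lemma}
\begin{proof}
We repeatedly use two facts. A player who has no move on the way from a node to a leaf cannot avoid this leaf from that node. A player who forces a formula at no child of a node does not force it at the node.

Player $c$ forces $x$ in $D_0$ by taking the first exit offered to her. Thus, she forces $x\vee u_0$ at the root of $C_0$. She does not force $x$ there or on the actual path of $w$, because she has no moves on the way to $u_0$ or to $w$. Hence, $w\Vdash^*\nu_0$.

Let $0\le i<k\le n$. In $D_i$, player $p_k$ has no move on the way to one of the two leaves $j_i$. Thus, she does not force $\alpha_k\vee u_k$ at the root of $D_i$, nor on the spine of $F_i$ or $C_i$. She does not force it at the root of $G$ either: if $p_k=a$, then $b$ can choose $F_0$, and if $p_k=b$, then $a$ can answer the choice of $Y$ with $C_0$. Hence, $w\Vdash^*\neg\varepsilon_k$.

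At the root of $H_k$, player $p_k$ forces $\alpha_k\vee u_k$ by taking every exit offered to her. Indeed, she moves on the spine of each copy of $F_k$ and, if $k<n$, on the spines of $H_{k+1}$ and of its exits. She does not force $\alpha_k$ at the root of $H_k$, because she has no move on the way to $u_k$. The parent of $H_k$ belongs to her and lies on the path of leaf $u_{k-1}$. Thus, this leaf satisfies $\varepsilon_k$. The subtrees branching off its path are $H_k$ and copies of $D_i$, $F_i$, and $C_i$ with $i<k$. She forces $\alpha_k$ at the root of none of them, and so nowhere on the path. Therefore, leaf $u_{k-1}$ satisfies $\nu_k$.

Finally, each subtree that branches off the path of leaf $u_n$ at a node of $c$ is a copy of some $F_k$, where $c$ cannot avoid $y$. Thus, she forces $x\vee u_0$ nowhere on this path, and leaf $u_n$ satisfies $\neg\varepsilon_0$.
\end{proof}

The next two lemmas show that formulae of small depth cannot detect the core of a centipede from its first exits.

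\begin{lemma}\label{veto}
Let $V_{pq}(D,U)$ be any of the centipedes in $G$, let $r\in\{p,q\}$, and let $\psi$ have depth at most $d$. Then, $r$ forces $\psi$ at the root of the centipede iff she forces $\psi$ at the root of its first exit.
\end{lemma}
\begin{proof}
We show by induction on $e\le d$ that corresponding leaves of the first $m-e$ exits agree on formulae of depth at most $e$. Only formulae $\B_s\chi$, for an arbitrary player $s$, need an argument. By the induction hypothesis, goal $(s,\neg\chi)$ is available at the same nodes in each of the first $m-e+1$ exits. Suppose that it is available at a spine node $v_i$ with $i\le m-e$. One of the nodes $v_i$ and $v_{i+1}$ does not belong to $s$. Thus, the goal is available at the root of exit $i$ or $i+1$, and hence at the roots of all of the first $m-e+1$ exits. So, the spine makes no difference to $\B_s\chi$ in the first $m-e$ exits.

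The nodes above the centipede are common to all of its leaves. The same is true of the extra node in the definition of $\Vdash^*$, because the centipede is either inside $F_0$ or disjoint from it. This completes the induction.

In particular, $r$ forces $\psi$ in the first exit iff she does so in the second. Both $r$ and the other owner of the spine can end the play in one of these two exits. The lemma follows.
\end{proof}

Call a centipede in $G$ \emph{terminal} if its core is a leaf. These are all the centipedes except $H_1,\dots,H_{n-1}$. The \emph{index} of a node is the largest $i$ such that its path contains the $i$th spine node of a terminal centipede, or zero if there is no such $i$. Let $O_i$ be the set of outcomes of index at most $i$. The proof below shows that outcomes of small index lie in responsibility gaps of high order, a notion due to Shi~\cite{s24}.

\begin{lemma}\label{gap}
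Let $\psi$ have depth at most $d$. If a player forces $\psi$ at a node of index at most $1$, then $\psi$ is true throughout $O_2$.
\end{lemma}
\begin{proof}
If $1\le i<m$, then no player can avoid $O_{i+1}$ from a node of index at most $i$. Indeed, the other players can take every exit of a terminal centipede offered to them.

We show by induction on $e\le d$ that all outcomes in $O_{m-1-e}$ agree on formulae of depth at most $e$. Each leaf other than a leaf $x$ is the core of a terminal centipede and has index $m$. This proves the case $e=0$. For the step, consider a formula $\B_s\chi$ of depth at most $e$, and let $i=m-1-e$. If an outcome in $O_i$ satisfies $\chi$, then all outcomes in $O_{i+1}$ do. The nodes on its path, and the root of $C_0$, have index at most $i$. Thus, $s$ forces $\neg\chi$ at none of them. Hence, $\B_s\chi$ is false throughout $O_i$.

For $e=d$, we get that all outcomes in $O_2$ agree on $\psi$. Any strategy from a node of index at most $1$ has one of them as a possible outcome.
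\end{proof}

\subsection{Short Axioms Hold in the Model}

\begin{lemma}\label{local}
Let $I$ be a set of at most $\ell$ goals whose formulae have depth at most $d$. Then, there is a $\varnothing$-tree in which every outcome of $G$ is a label.
\end{lemma}
\begin{proof}
View each subtree of $G$ as a labelled tree in which every leaf is its own label. When we reuse a subtree below, it keeps these labels. Let $W_r$ denote the part of $W$ that consists of the goals of player $r$.

A \emph{block} is either the first exit of a copy of $F_k$ with $0\le k<n$ or a tree $C_k$ with $0<k<n$. The root of a block has index $1$, and $c$ forces $O_2$ there by taking every exit offered to her. Let $J$ be the set of goals $(c,\psi)\in I$ such that $\psi$ is true throughout $O_2$. By Lemma~\ref{gap},
\begin{equation}\label{blocks}
W_c(Q)=J\mbox{ for each block }Q,\qquad W_c(v)\subseteq J\mbox{ for each node $v$ of index at most }1.
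\end{equation}
The second statement applies to all ancestors of blocks and to the root of $C_0$. Thus, for an outcome $u$ of a block, the goals of $c$ in $T(u)$ are exactly those available on its path inside the block.

\emph{Cutting the chain.} Let $S_k$ be the set of goals of $a$ and $b$ in $I$ that have arisen at the root of $H_k$. Since $S_1\subseteq\dots\subseteq S_{n-1}$ and $|I|\le n-3$, there is $k\le n-2$ with $S_k=S_{k+1}$. Put $p=p_k$ and $q=p_{k+1}$. Let $R$ be the $c$-join of the following blocks:
\begin{itemize}
\item the first exit of each of the $m$ copies of $F_k$,
\item the tree $C_k$,
\item the first exit of the first exit of $H_{k+1}$.
\end{itemize}
Let $D$ be the first exit of the first exit of $H_k$, which is one of these blocks. By Lemma~\ref{veto}, we have $W_q(H_k)=W_q(D)$. Also, $W_q(R)\subseteq W_q(D)$. Set $W_p(H_k)$ is the intersection of the sets $W_p$ of the copies of $F_k$, of $C_k$, and of $H_{k+1}$. Player $p$ moves on the spine of $H_{k+1}$, so Lemma~\ref{veto} shows that this intersection is $W_p(R)$. Therefore,
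\begin{equation}\label{cut}
W_r(R)\subseteq W_r(D\oplus_qR)=W_r(H_k)\qquad\mbox{for }r\in\{a,b\}.
\end{equation}

Obtain $H'$ from $H_1$ by replacing $H_k$ with $D\oplus_qR$ and replacing each copy of $F_i$, where $0<i<k$, with its first exit. Let $Y'=C_0\oplus_aH'$. By Lemma~\ref{veto} and~(\ref{cut}), sets $W_a$ and $W_b$ do not change at the roots of the replaced subtrees or at the nodes above them. In particular, they are the same for $Y'$ and $Y$.

Moreover, if $Y'$ is put in place of $Y$ in $G$, then the same goals of $a$ and $b$ arise at each of its leaves as at the label of this leaf in $G$. This needs checking only for a block $Q$ of $D\oplus_qR$. By~(\ref{cut}), the goals of $a$ and $b$ that have arisen at its root in the new tree form the set $S_k\cup W_a(Q)\cup W_b(Q)$. They form the same set in $G$. Indeed, each node of $G$ between the root of $H_k$ and the root of $Q$ is either on the path of the root of $H_{k+1}$, where $S_{k+1}=S_k$, or is the root of a copy of $F_k$ or $F_{k+1}$ whose first exit is $Q$.

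Tree $H'$ is built from blocks by joins. By~(\ref{blocks}), set $W_c$ equals $J$ at each of these joins. Hence, $W_c(Y')=W_c(C_0)\cap J=W_c(C_0)$.

\emph{Assembling the tree.} Let $D^*$ be the first exit of $F_0$. Let $G'$ be the $b$-join of the three trees
$$Y,\qquad D^*,\qquad M=Y'\oplus_c(Y'\oplus_bF_0).$$
Every outcome of $G$ is a label of $G'$. We check that $G'$ is a $\varnothing$-tree, one player at a time.

For $r\in\{a,b\}$, we have $W_r(Y')=W_r(Y)$ and, by Lemma~\ref{veto}, $W_r(D^*)=W_r(F_0)$. Hence, $W_r(Y'\oplus_bF_0)=W_r(G)$ and $W_r(M)=W_r(Y)\cap W_r(G)$. It follows that $W_r(G')=W_r(G)$. Thus, on every path, the nodes above $Y$, $Y'$, $D^*$, or $F_0$ contribute exactly $W_r(G)$, as in $G$. So, the right goals of $a$ and $b$ arise at every leaf.

For player $c$, we have
$$W_c(Y'\oplus_bF_0)\subseteq W_c(M)=W_c(Y')=W_c(C_0),\qquad W_c(G')\subseteq W_c(Y)\subseteq W_c(C_0)\subseteq J.$$
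In $G$, we have $W_c(G)=W_c(Y)\cap W_c(F_0)$. Thus, in both trees, the nodes above $Y$ add nothing to $W_c(Y)$, and the nodes above a copy of $C_0$ add nothing to $W_c(C_0)$. The nodes of $G'$ above $D^*$ and above the blocks of $H'$ contribute only goals in $J$, which adds nothing by~(\ref{blocks}). The nodes of $G'$ above $F_0$ contribute exactly $W_c(C_0)$, as the definition of $\Vdash^*$ requires.

Any other player has no moves in either tree. A goal of such a player has arisen at a leaf iff its formula is true at this leaf, which depends only on the label.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{impossibility}]
Formula $\Theta_n$ is valid by Lemma~\ref{chain}. Suppose that it has a derivation of the stated kind. Construct $G$ using a number $d$ that bounds the depths of all formulae in this derivation.

Consider an axiom $\chi\sigma$ of the derivation, where $\sigma$ is a substitution and $\chi$ is a valid formula with at most $\ell$ occurrences of blameworthiness modalities. Apply Lemma~\ref{local} to the goals $(r,\neg\psi\sigma)$ for the subformulae $\B_r\psi$ of $\chi$. Then, apply Lemma~\ref{truth} to $\chi$ and the resulting tree, using the interpretation $[\psi]=\{u\;|\;u\Vdash^*\psi\sigma\}$. Formula $\chi$ is valid and every outcome of $G$ is a label. Hence, $u\Vdash^*\chi\sigma$ for all outcomes $u$ of $G$.

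Modus Ponens and Necessitation preserve truth in all outcomes under $\Vdash^*$. Thus, $w\Vdash^*\Theta_n$, which contradicts Lemma~\ref{refute}.
\end{proof}

\section{Complexity}

The proofs of both bounds follow the outline of Ladner's arguments for normal modal logics~\cite{l77}.

\begin{lemma}\label{small}
A satisfiable formula $\phi$ is satisfiable in a game of height $O(|\phi|^2)$ in which each node has $O(|\phi|)$ children.
\end{lemma}
\begin{proof}
Take a game in which $\phi$ is satisfiable, and use its outcomes as points. Let $I$ consist of the goals $(r,\neg\psi)$ for the subformulae $\B_r\psi$ of $\phi$. Let $U$ consist of an outcome satisfying $\phi$ and an outcome refuting $\psi$ for each false subformula $\N\psi$. Put $h=|I|+|U|$.

A \emph{requirement} on a labelled tree says that a given goal in $I$ is available at the root, or that it is not, or that a given element of $U$ is a label. A tree meets at most $h$ requirements. Depending on the requirement and the owner of the root, a join meets it either iff some joined tree does or iff all of them do.

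Let $S$ be the set of goals in $I$ that have arisen at a node $v$, and let $\mathcal R$ be a set of requirements met by the subtree at $v$. We claim that some quiet $S$-tree meets $\mathcal R$, has at most $h$ children per node, and has height at most
$$|\mathcal R|+(h+1)|I\setminus S|.$$
We use induction on this number. Moving down if necessary, assume that $v$ is a lowest node with these $S$ and $\mathcal R$. If it is a leaf, we are done. Otherwise, keep at most $h$ children of $v$, at least one, so that $W(v)$ and the set of elements of $U$ below $v$ do not change. One child for each goal and for each element of $U$ suffices.

Consider a remaining child, and let $S'$ be the set of goals that have arisen there. If $S'=S$, then its subtree meets only a proper subset of $\mathcal R$. Apply the induction hypothesis to this subset. If $S'\supsetneq S$, apply the induction hypothesis to $S'$ and all requirements met by its subtree. In both cases the number above decreases. By Lemma~\ref{join}, the resulting tree is an $S$-tree. It has the same available goals in $I\setminus S$ as the child, and it meets each requirement in $\mathcal R$ that the child's subtree meets. Joining these trees at a node of the owner of $v$ proves the claim.

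Apply the claim to the root and all requirements met by the game. The result is a $\varnothing$-tree by Lemma~\ref{join}, and Lemma~\ref{truth} completes the proof.
\end{proof}

\begin{theorem}\label{complexity}
For each fixed number of players greater than one, validity is PSPACE-complete.
\end{theorem}
\begin{proof}
It suffices to consider satisfiability. For the upper bound, guess the truth values of the subformulae $\N\psi$, and guess the game of Lemma~\ref{small} in depth-first order. On entering a node $v$, guess $W(v)$. At a leaf, guess the variables and evaluate all subformulae using the sets $W$ on the current path. On leaving a node, check $W(v)$ against the recursive definition of forcing. At the end, check the guesses for $\N\psi$ against a record of which subformulae were false at some leaf. If all checks succeed, then the computed truth values are correct by induction on subformulae. This takes nondeterministic polynomial space, which suffices by Savitch's theorem.

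For the lower bound, consider a quantified Boolean formula $\forall y_1\exists z_1\dots\forall y_n\exists z_n\,\mu$ with $n\ge1$. Introduce sets of variables $\Lambda_0=\{t_0\}$ and $\Lambda_i=\{t_i^{\alpha\beta}\;|\;\alpha,\beta\in\{0,1\}\}$ for $1\le i\le n$. Variable $t_i^{\alpha\beta}$ represents the choice $y_i=\alpha$, $z_i=\beta$. Let $\lambda_i^\alpha=t_i^{\alpha0}\vee t_i^{\alpha1}$. Obtain $\mu^*$ from $\mu$ by replacing $y_i$ with $\E_at_i^{10}\vee\E_at_i^{11}$ and $z_i$ with $\E_at_i^{01}\vee\E_at_i^{11}$. Let $\phi$ be the conjunction of $t_0$ and the formulae
\begin{enumerate}
\item $\N(t\to\E_a((\lambda_{i+1}^0\vee\lambda_{i+1}^1)\wedge\E_at))$ for $t\in\Lambda_i$ and $i<n$,
\item $\N(t\to\neg\E_a\lambda_j^\alpha)$ for $t\in\Lambda_i$, $i<j\le n$, and $\alpha\in\{0,1\}$,
\item $\N\neg(\E_at\wedge\E_at')$ for distinct $t,t'$ in the same set $\Lambda_i$,
\item $\N(t\to\mu^*)$ for $t\in\Lambda_n$.
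\end{enumerate}
This formula can be computed in polynomial time.

Suppose that the quantified formula is true, and fix Skolem functions for it. Create a node for each sequence $s_0,\dots,s_i$, with $s_j\in\Lambda_j$, that agrees with them. If $i=n$, this node is a leaf where only $s_n$ is true. Otherwise, $a$ chooses there between a leaf where only $s_i$ is true and a node at which $b$ chooses one of the two extensions of the sequence. A leaf satisfies $\E_at$ iff $t$ occurs in its sequence. Also, $a$ cannot force $\lambda_j^\alpha$ before $b$ chooses $y_j$. It follows that $\phi$ holds at leaf $t_0$.

Conversely, suppose that $\phi$ is satisfiable in some game. Say that an outcome \emph{realizes} $s_0,\dots,s_i$, where $s_j\in\Lambda_j$, if it satisfies $s_i$ and all formulae $\E_as_j$ for $j\le i$. Some outcome realizes the sequence $t_0$. Let an outcome realize $s_0,\dots,s_i$ with $i<n$. By item 1, player $a$ forces $(\lambda_{i+1}^0\vee\lambda_{i+1}^1)\wedge\E_as_i$ at a node $v$ on its path. By Lemma~\ref{arisen}, goal $(a,s_i)$ has arisen at $v$. So has $(a,s_j)$ for each $j<i$. Otherwise, $a$ would force $s_j$ at a node below $v$, and some outcome would satisfy $s_j\wedge\E_as_i$, contrary to item 2.

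By item 2 again, $a$ forces neither $\lambda_{i+1}^0$ nor $\lambda_{i+1}^1$ at $v$. Hence, each of these formulae is true in some outcome below $v$. Thus, for each $\alpha$, there is $\beta$ such that $s_0,\dots,s_i,t_{i+1}^{\alpha\beta}$ is realized. By items 3 and 4, each realized sequence $s_0,\dots,s_n$ represents an assignment that satisfies $\mu$. Therefore, the quantified formula is true.
\end{proof}

\section{Conclusion}

For finite games of perfect information, the logic of individual blameworthiness is finitely axiomatizable with two players and is not with three or more, although its complexity is the same in both cases.

The negative result extends to larger classes of games. Suppose that we also allow nodes that belong to nobody or nodes with simultaneous moves, and that forcing still means guaranteeing an outcome against all other moves. The proof of Lemma~\ref{chain} is unchanged, and axioms sound for the larger class are valid in our games. Hence, by the proof of Theorem~\ref{impossibility}, with at least three players no finite set of schemes axiomatizes the larger class either.

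We do not know whether modalities for the blame of all coalitions, as in~\cite{nt19}, restore finite axiomatizability. Our counterexample does not settle this: the two owners of a spine can jointly reach its core, so Lemma~\ref{gap} fails for coalitions. Games of imperfect information are also not covered here.

\begin{thebibliography}{99}
\bibitem{bfm21} C. Baier, F. Funke, and R. Majumdar. A game-theoretic account of responsibility allocation. In \emph{IJCAI}, 2021.
\bibitem{vb14} J. van Benthem. \emph{Logic in Games}. MIT Press, 2014.
\bibitem{cn24} X. Cui and P. Naumov. Responsibility in infinite games. \emph{Notre Dame Journal of Formal Logic}, 65(4):415--430, 2024.
\bibitem{f69} H. Frankfurt. Alternate possibilities and moral responsibility. \emph{The Journal of Philosophy}, 66(23):829--839, 1969.
\bibitem{gj04} M. Gehrke and B. J\'onsson. Bounded distributive lattice expansions. \emph{Mathematica Scandinavica}, 94:13--45, 2004.
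\bibitem{jn25} J. Jiang and P. Naumov. Higher-order responsibility. arXiv:2506.01003, 2025.
\bibitem{l77} R. Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing}, 6(3):467--480, 1977.
\bibitem{m64} J. D. Monk. On representable relation algebras. \emph{Michigan Mathematical Journal}, 11:207--210, 1964.
\bibitem{nt19} P. Naumov and J. Tao. Blameworthiness in strategic games. In \emph{AAAI}, 2019.
\bibitem{nt20} P. Naumov and J. Tao. Blameworthiness in security games. In \emph{AAAI}, 2020. arXiv:1910.08647.
\bibitem{r81} R. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. \emph{Journal of Economic Theory}, 25(1):92--100, 1981.
\bibitem{s24} Q. Shi. Responsibility in extensive form games. In \emph{AAAI}, 2024. arXiv:2312.07637.
\bibitem{y19} V. Yazdanpanah, M. Dastani, W. Jamroga, N. Alechina, and B. Logan. Strategic responsibility under imperfect information. In \emph{AAMAS}, 2019.
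\end{thebibliography}

\end{document}
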